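# Strong Pointwise Consistency of Kernel Regression Estimates Beyond Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** Nadaraya-Watson regression estimates are studied for identically distributed, not necessarily stationary observations with $\mathbf E\{|Y|\log_+|Y|\}<\infty$ and an arbitrary distribution of the $d$-dimensional predictor. For kernels of Greblicki-Krzyżak-Pawlak type, all bandwidths $cn^{-\gamma}$ with $0<\gamma d<1$ give strong pointwise consistency under $\rho$-mixing without a rate, and under $\alpha$-mixing with Rio's quantile condition. If the kernel is also nonincreasing along rays, mixing is not needed. It suffices that the maximal correlation between past and future is below $\cos(\pi\gamma d/2)$ at one lag, and a remainder of $\alpha$-mixing type satisfying the quantile condition is tolerated. The convergence is then uniform over the bandwidths between $cn^{-\gamma}$ and any null sequence. Counterexamples show that the quantile condition is exact and that the moment condition is exact for the uniform statement. The constant $\cos(\pi\gamma d/2)$ is exact for correlations of additive functionals, and exact up to a factor less than 2 for the maximal correlation.

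## 1 Introduction

Almost sure (a.s.) convergence of a kernel regression estimate at almost every point, whatever the distribution of the predictor, is a strong law of large numbers for conditional expectations. For independent observations and bounded responses it was obtained by Devroye (1981) and by Greblicki, Krzyżak and Pawlak (1984). Kozek, Leslie and Schuster (1998) admitted unbounded responses under slightly more than $\mathbf E\{|Y|\log_+|Y|\}<\infty$.

The closest earlier result is Theorem 3 of Walk (2010). It assumes $\mathbf E\{|Y|\log_+|Y|\}<\infty$ and bandwidths $cn^{-\gamma}$, and covers two kinds of dependence: $\rho$-mixing with $\rho_n=O(n^{-\rho})$ and $0<\gamma d<2\rho/(1+2\rho)$, and $\alpha$-mixing with $\alpha_n=O(n^{-\alpha})$, $\alpha>1$, and $0<\gamma d<(2\alpha-2)/(2\alpha+3)$. We keep its moment condition and its kernels and obtain the whole range $0<\gamma d<1$, for every $\rho$-mixing sequence and for every $\alpha>0$. For kernels that are nonincreasing along rays we also admit sequences that are not mixing. The bandwidth range is then governed by the angle between past and future, and the bandwidth may depend on the data and on the point of estimation.

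Section 2 introduces coefficients $\alpha_n(r)$ which interpolate between $\alpha$-mixing and the bound $\rho_n\le r$. They are a variant of the two-part mixing condition of Bradley and Peligrad (1986). The main tool is Theorem 1: there is one small random set of indices such that, apart from its contribution, sums of $[0,1]$-valued functions of the observations are concentrated, even if their means are polynomially small. The set does not depend on the functions. Its effect on a kernel estimate can therefore be bounded at most points by the Besicovitch maximal inequality. This is done in Section 3, which contains the consistency result (Theorem 2). Section 4 gives counterexamples for the correlation bound (Theorem 3) and for the moment condition and the mixing rate (Theorem 4).

## 2 Sums of dependent random variables

For $\sigma$-algebras $\mathscr A,\mathscr B$ of events and $0\le r<1$ set
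$$\alpha(\mathscr A,\mathscr B;r):=\sup\left\{|\mathbf{Cov}(U,V)|-r(\mathbf{Var}\,U\;\mathbf{Var}\,V)^{1/2}\right\},$$
where $U$ and $V$ take values in $[0,1]$ and are $\mathscr A$- and $\mathscr B$-measurable, respectively. For random elements $Z_1,Z_2,\dots$ let $\mathscr F_k^l$ be generated by $Z_k,\dots,Z_l$, and put
$$\alpha_n(r):=\sup_{k\in\mathbb N}\alpha(\mathscr F_1^k,\mathscr F_{k+n}^\infty;r).$$
This number lies in $[0,1/4]$ and is nonincreasing in $n$ and in $r$. The usual $\alpha$-mixing coefficient is $\alpha_n=\alpha_n(0)$. The $\rho$-mixing coefficient $\rho_n$ is the supremum of $|corr(U,V)|$ over $k$ and over $U\in L_2(\mathscr F_1^k)$, $V\in L_2(\mathscr F_{k+n}^\infty)$. Thus
$$\alpha_n(r)=0\iff\rho_n\le r. \tag{1}$$
If only finite sums $U=\sum_{i\le k}f_i(Z_i)$ and $V=\sum_{i\ge k+n}f_i(Z_i)$ with square integrable terms are admitted, we write $\rho_n^{\rm add}$. This coefficient is at most $\rho_n$, depends only on the distributions of pairs, and vanishes under pairwise independence.

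The first lemma is auxiliary. It adapts the analytic function method of Helson and Szegő (1960) to finite nonstationary sequences.

**Lemma 1.** *Let $0<b<1$, $0\le r<\cos(\pi b/2)$ and $a\ge0$. Let $\xi_1,\dots,\xi_n$ be square integrable real random variables with*
$$|\mathbf{Cov}(U,V)|\le r(\mathbf{Var}\,U\;\mathbf{Var}\,V)^{1/2}+a$$
*for all $k$ and all $U=\sum_{j<k}c_j\xi_j$, $V=\sum_{j\ge k}c_j\xi_j$ with $c_j\in[0,1]$. Then, with $C_0=C_0(b,r)$,*
$$\mathbf{Var}\Big\{\sum_{j=1}^n\xi_j\Big\}\le C_0n^{1-b}\Big(\sum_{j=1}^n\mathbf{Var}\,\xi_j+na\Big).$$

*Proof.* Assume $\mathbf E\xi_j=0$. Integrals refer to normalized arc length on $|z|=1$. Set $F(z):=\sum\xi_jz^j$ and $w(z):=\mathbf E|F(z)|^2$, so that $\int w=\sum\mathbf{Var}\,\xi_j$. For $0<t<1$ let $g(z):=(1-tz)^{-b/2}=\sum_{l\ge0}g_lz^l$. Then $g_l\in[0,1]$. The $k$-th Fourier coefficients of $zgF$ and $\bar gF$ are
$$U_k=\sum_{j<k}g_{k-1-j}\,\xi_j,\qquad V_k=\sum_{j\ge k}g_{j-k}\,\xi_j,$$
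and $U_kV_k=0$ unless $2\le k\le n$. Parseval's identity and the Cauchy-Schwarz inequality give
$$\Big|\int zg^2w\Big|=\Big|\sum_k\mathbf EU_kV_k\Big|\le r\int|g|^2w+na.$$
Since $\operatorname{Re}(1-tz)>0$, we have $\operatorname{Re}g^2\ge\cos(\pi b/2)|g|^2$. Since $|1-z|\le2|1-tz|$, we have $|(1-z)g^2|\le4$. Hence
$$\big(\cos(\pi b/2)-r\big)\int|g|^2w\le4\int w+na.$$
By Fatou's lemma this remains true with $|1-z|^{-b}$ in place of $|g|^2$. Finally $\sum\xi_j=\int F\bar D$ with $D(z):=\sum_{j=1}^nz^j$, whence
$$\mathbf E\Big(\sum\xi_j\Big)^2\le\int|1-z|^{-b}w\cdot\int|1-z|^b|D|^2.$$
The last integral is $O(n^{1-b})$, because $|D|\le\min\{n,2/|1-z|\}$. □

We call $\sigma$-algebras $\mathscr G_1,\dots,\mathscr G_n$ an *$(r,a)$-sequence* if $\alpha(\bigvee_{j<k}\mathscr G_j,\bigvee_{j\ge k}\mathscr G_j;r)\le a$ for all $k$. Deleting members or merging neighbors preserves this property. For such a sequence, $r<\cos(\pi b/2)$ and $\mathscr G_j$-measurable $\xi_j$ with $|\xi_j|\le1$, Lemma 1 applies with $4n^2a$ in place of $a$ and yields
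$$\mathbf{Var}\Big\{\sum_{j=1}^n\xi_j\Big\}\le C_0n^{1-b}\Big(\sum_{j=1}^n\mathbf E\xi_j^2+4n^3a\Big). \tag{2}$$
For rare events the term with $a$ would dominate. The next lemma exchanges it for an exceptional event. The view of $\alpha$-mixing as $\rho$-mixing except on small sets is due to Bradley (1990).

**Lemma 2.** *For $0<b<1$ and $p\ge2$ there is $r_0(b,p)\in(0,\cos(\pi b/2)]$, with $r_0(b,2)=\cos(\pi b/2)$, such that for each $r<r_0(b,p)$ there are an integer $L\ge2$ and constants $\eta\in(0,1)$, $C_1<\infty$ with the following property. For every $(r,a)$-sequence $\mathscr G_1,\dots,\mathscr G_L$ there is an event $D\in\bigvee_j\mathscr G_j$ with $P(D)\le C_1a$ such that*
$$\mathbf E\Big\{\Big(\sum_{j=1}^LT_j\Big)^p1_{D^c}\Big\}\le\Big(\tfrac12L^{1-b}-1\Big)\sum_{j=1}^L\mathbf ET_j^p$$
*for all $\mathscr G_j$-measurable $T_j\ge0$ with $P\{T_j>0\}\le\eta$.*

*Proof.* Put $\eta:=L^{-p-1}/4$ and $c_L:=(4\log_2L+8)^p$, with $L$ to be chosen.

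In the first step we construct $D$, supposing that for some constants $v,C'$
$$\mathbf{Var}\Big\{\sum\xi_j\Big\}\le v\sum\mathbf E\xi_j^2+C'a\quad\text{for all $\mathscr G_j$-measurable $\xi_j$ with }|\xi_j|\le1. \tag{3}$$
For a tuple $(A_1,\dots,A_L)$ with $A_j\in\mathscr G_j$ write $\chi:=\sum_j1_{A_j}$, and call the tuple bad if $\mathbf{Var}\,\chi>(v+\eta)\mathbf E\chi$. Take a maximal family of bad tuples $(A_{1,l},\dots,A_{L,l})$ that are pairwise disjoint in each coordinate. It is countable, since $\mathbf E\chi_l>0$ and $\sum_l\mathbf E\chi_l\le L$. For a finite subfamily apply (3) to $\xi_j=\sum_l\epsilon_l1_{A_{j,l}}$ and average over all signs $\epsilon_l=\pm1$. This gives
$$\sum_l\mathbf{Var}\,\chi_l\le v\sum_l\mathbf E\chi_l+C'a,$$
hence $\sum_l\mathbf E\chi_l\le C'a/\eta$. Set $D_j:=\bigcup_lA_{j,l}$ and $D:=\bigcup_jD_j$. Then $P(D)\le C'a/\eta$. By maximality, no tuple with $A_j\subset D_j^c$ for all $j$ is bad. If in addition $P(A_j)\le\eta$ for all $j$, then $(\mathbf E\chi)^2\le L\eta\,\mathbf E\chi$, so that
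$$\mathbf E\chi^2\le(v+2L\eta)\,\mathbf E\chi. \tag{4}$$

In the second step we choose the constants so that these tuples satisfy
$$\mathbf E\chi^p\le v^*\mathbf E\chi\quad\text{with}\quad c_Lv^*\le\tfrac12L^{1-b}-1. \tag{5}$$
For $p=2$ take $b'\in(b,1)$ with $r<\cos(\pi b'/2)$. By (2), condition (3) holds with $v=C_0(b',r)L^{1-b'}$. Thus (5) holds with $v^*=v+1$ if $L$ is large.

For $p>2$ fix $L$ with $2c_L\le\frac12L^{1-b}-1$ and let $r_0:=\min\{\eta,\cos(\pi b/2)\}$. Estimating each covariance separately gives (3) with $v=1+L\eta$ and $C'=4L^2$. By (4), $\mathbf E\{\chi(\chi-1)\}\le L^{-p}\mathbf E\chi$. Since $\chi^p\le\chi+L^p\chi(\chi-1)$, we obtain (5) with $v^*=2$.

In the third step let $\chi^{(s)}$, $s\in\mathbb Z$, belong to the events $A_j=\{2^{s-1}<T_j\le2^s\}\setminus D_j$. Put $T^*:=\max_jT_j$. The values $T_j\le T^*/L$ have sum at most $T^*$, and the other values lie in at most $\log_2L+2$ of the intervals $(2^{s-1},2^s]$. Therefore on $D^c$
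$$\sum_jT_j\le2(\log_2L+2)\sup_s2^s\chi^{(s)}.$$
By (5), $\sum_s2^{sp}\,\mathbf E(\chi^{(s)})^p\le2^pv^*\sum_j\mathbf ET_j^p$, and the assertion follows. □

We now iterate Lemma 2 over the $L$-adic intervals $\{iL^l+1,\dots,(i+1)L^l\}$. Moment recursions of this kind go back to Ibragimov (1975). Discarding an index as soon as one exceptional event concerns it would cost a logarithmic factor. We discard it only if this happens at a fixed proportion of the levels.

**Lemma 3.** *Let $b,p,r,L,\eta$ be as in Lemma 2. There is $C_2<\infty$ such that for every $(r,a)$-sequence $\mathscr G_1,\dots,\mathscr G_n$ with $n=L^s$, $s\in\mathbb N$, there is a random set $B\subset\{1,\dots,n\}$ with $P\{j\in B\}\le C_2a$ for all $j$ and with the following property. If $\xi_j$ are $\mathscr G_j$-measurable real random variables and $P\{\sum_{j\in I}\xi_j>0\}\le\eta$ for all $L$-adic intervals $I\subset\{1,\dots,n\}$, then*
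$$\sum_{j=1}^n\xi_j\le\sum_{j\in B}\xi_j^++\Xi,\qquad\text{where }\ \Xi\ge0,\quad\mathbf E\,\Xi^p\le n^{1-b}\sum_{j=1}^n\mathbf E(\xi_j^+)^p.$$

*Proof.* Write $\mathscr G_I:=\bigvee_{j\in I}\mathscr G_j$. Each $L$-adic $I$ with $|I|>1$ splits into $L$-adic intervals $I_1,\dots,I_L$ of equal length, and Lemma 2 applied to $\mathscr G_{I_1},\dots,\mathscr G_{I_L}$ gives an event $D_I\in\mathscr G_I$. Let $e_j$ be the number of $I\ni j$ for which $D_I$ occurs, and set
$$B:=\{j;\ L^{-e_j}<2^{-s/p}\}.$$
Since $\mathbf Ee_j\le sC_1a$, Markov's inequality gives $P\{j\in B\}\le p(\log_2L)C_1a$.

Define recursively
$$T_{\{j\}}:=\xi_j^+,\qquad T_I:=1_{\{\sum_{j\in I}\xi_j>0\}}\big(1_{D_I^c}+L^{-1}1_{D_I}\big)\sum_{l=1}^LT_{I_l}.$$
Then $T_I$ is $\mathscr G_I$-measurable and $P\{T_I>0\}\le\eta$. On $D_I$ we have $T_I\le\max_lT_{I_l}$. With Lemma 2 this gives $\mathbf ET_I^p\le\frac12L^{1-b}\sum_l\mathbf ET_{I_l}^p$. Hence $\Xi:=2^{s/p}T_{\{1,\dots,n\}}$ satisfies the moment bound.

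Call $j$ open if $\sum_{i\in I}\xi_i>0$ for all $L$-adic $I$ with $j\in I\subset\{1,\dots,n\}$. The other indices form a disjoint union of maximal $L$-adic intervals with nonpositive sums. Moreover $T_{\{1,\dots,n\}}=\sum_{j\text{ open}}L^{-e_j}\xi_j^+$. Consequently
$$\sum_j\xi_j\le\sum_{j\text{ open}}\xi_j^+\le\sum_{j\in B}\xi_j^++\Xi.\qquad\square$$

**Theorem 1.** *Let $b,p,r,L$ be as in Lemma 2, assume $\alpha_n(r)\to0$, and let $\kappa,\varepsilon\in(0,1)$. Write $N:=L^k$ and $q:=L^{\lfloor\kappa k/8\rfloor}$. There are $C<\infty$ and, for all large $k$, random sets $B_k\subset\{1,\dots,N\}$ with*
$$P\{i\in B_k\}\le C\alpha_q(r),\qquad i=1,\dots,N, \tag{6}$$
*and with the following property. If $\tau\ge N^{\kappa-b}$ and the random variables $U_i=f_i(Z_i)\in[0,1]$ satisfy $\mathbf EU_i\le\tau$, then*
$$\Big|\sum_{i=1}^N(U_i-\mathbf EU_i)\Big|\le\sum_{i\in B_k}U_i+\mathbf E\sum_{i\in B_k}U_i+N\tau\Big(\varepsilon+C\frac{|B_k|}N+\Theta\Big) \tag{7}$$
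*for some random variable $\Theta\ge0$ with $\|\Theta\|_p\le CN^{-b\kappa/16}$.*

*Proof.* Divide $\{1,\dots,N\}$ into $q$ consecutive long blocks $J$ of length $\ell:=N/q$, and each of them into short blocks of length $q$. Write
$$\sum_{i\in J}U_i=R_J+\frac{\ell\tau}\eta V_J,\qquad R_J:=\Big(\sum_{i\in J}U_i-\frac{\ell\tau}\eta\Big)^+,\qquad V_J\in[0,1].$$
Lemma 3 will be applied to several $(r,\alpha_q(r))$-sequences, whose members are generated by sets of observations. Let $B_k$ consist of all indices belonging to members selected by the resulting sets $B$. Each index occurs in two of these sequences, which gives (6). The sequences do not depend on $\tau$ or on the $f_i$, so neither does $B_k$.

In the first step we treat $R:=\sum_JR_J$. Within each $J$, sort the short blocks by their position modulo $L$. This gives altogether $Lq$ sequences of the required kind, each of length $N/(Lq^2)$. For the $j$-th short block of such a sequence let $\xi_j$ be the sum of its $U_i$ minus $q\tau/\eta$. The hypothesis of Lemma 3 holds by Markov's inequality. Further, $\xi_j^+$ is at most the sum of these $U_i$, so $\mathbf E(\xi_j^+)^p\le q^p\tau$. Since $N^{1-b}\le N^{-\kappa}N\tau$ and $N\tau\ge N^\kappa$,
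$$\mathbf E\,\Xi^p\le q^pN^{1-b}N\tau\le q^pN^{-\kappa(p-1)}(N\tau)^p\le\big(qN^{-\kappa/2}N\tau\big)^p.$$
Summation over the sequences yields
$$0\le R\le\sum_{i\in B_k}U_i+N\tau\,\Theta_1,\qquad\|\Theta_1\|_p\le Lq^2N^{-\kappa/2}\le LN^{-\kappa/4}. \tag{8}$$

In the second step we treat the $V_J$. Let $\delta:=\varepsilon\eta$ and fix a power $g$ of $L$ with $C_0g^{-b}\le\eta\delta^2/2$. Sort the long blocks by their position modulo $L$, and merge each class into $n:=q/(Lg)$ groups of $g$ successive members. As $\ell\ge q$, this gives $L$ sequences of the required kind. Let $\overline V_j$ be the average of $V_J-\mathbf EV_J$ over the $j$-th group. By (2), for large $k$,
$$\mathbf E\overline V_j^{\,2}\le C_0g^{-b}+4C_0g^2\alpha_q(r)\le\eta\delta^2.$$
The same bound holds for every average of the $\overline V_j$. By Chebyshev's inequality, Lemma 3 applies to $\xi_j=\overline V_j-\delta$ and to $\xi_j=-\overline V_j-\delta$. Here $\xi_j^+\le1$, so
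$$\Big|\sum_{j=1}^n\overline V_j\Big|\le\delta n+|B|+\Xi',\qquad\|\Xi'\|_p\le2n^{(2-b)/p}\le2n^{1-b/2}.$$
Each group contains $N/(Ln)$ indices. Summing over the $L$ classes we get
$$\frac{\ell\tau}\eta\Big|\sum_J(V_J-\mathbf EV_J)\Big|\le\frac{N\tau}\eta\Big(\delta+\frac{|B_k|}N+\Theta_2\Big),\qquad\|\Theta_2\|_p\le2n^{-b/2}=O(N^{-b\kappa/16}).$$
With (8) and $|R-\mathbf ER|\le R+\mathbf ER$, this is (7) for $\Theta:=\Theta_1+\mathbf E\Theta_1+\Theta_2/\eta$. □

*Remark 1.* Suppose instead that $\rho^{\rm add}_{n_0}<\cos(\pi b/2)$ for some $n_0$. Lemma 1 with $a=0$, applied to the residue classes modulo $n_0$, gives
$$\mathbf{Var}\Big\{\sum_{i=1}^NU_i\Big\}\le n_0C_0N^{1-b}N\tau\le n_0C_0N^{-\kappa}(N\tau)^2.$$
So (7) holds with $p=L=2$ and $B_k=\emptyset$.

## 3 Pointwise consistent kernel estimates

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be identically distributed in $\mathbb R^d\times\mathbb R$. The dependence coefficients refer to $Z_i=(X_i,Y_i)$. Let $\mu$ be the distribution of $X$, let $m(x):=\mathbf E\{Y|X=x\}$, and let
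$$Q(u):=\inf\{t\ge0;\ P\{|Y|>t\}\le u\}.$$
We write "mod $\mu$" for "for $\mu$-almost all $x$", and $S_{x,h}$ for the closed ball with center $x$ and radius $h$.

The kernel $K$ is a measurable function with
$$c_1H(\|x\|)\le K(x)\le c_2H(\|x\|),\qquad x\in\mathbb R^d, \tag{9}$$
where $0<c_1\le c_2<\infty$ and $H:\mathbb R_+\to\mathbb R_+$ is nonincreasing with $H(+0)>0$ and $t^dH(t)\to0$ $(t\to\infty)$. It is *nonincreasing along rays* if $K(sx)\ge K(x)$ for $0\le s\le1$. The naive, Epanechnikov, quartic and Gaussian kernels have both properties. With $K_{x,h}(t):=K((x-t)/h)$ and $0/0:=0$, the Nadaraya-Watson estimate is
$$m_{n,h}(x):=\frac{\sum_{i=1}^nY_iK_{x,h}(X_i)}{\sum_{i=1}^nK_{x,h}(X_i)}.$$
Our dependence condition is
$$\sum_{n=1}^\infty\frac1n\int_0^{\alpha_n(r)}Q(u)\,du<\infty. \tag{10}$$

**Theorem 2.** *Assume $\mathbf E\{|Y|\log_+|Y|\}<\infty$, let $K$ satisfy (9), and let $c>0$ and $0<\gamma d<1$.*

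*a) Let $K$ be nonincreasing along rays. Suppose that (10) holds for some $r<\cos(\pi\gamma d/2)$, or that $\rho_{n_0}^{\rm add}<\cos(\pi\gamma d/2)$ for some $n_0$. Then for every null sequence of numbers $\bar h_n\ge cn^{-\gamma}$*
$$\sup_{cn^{-\gamma}\le h\le\bar h_n}|m_{n,h}(x)-m(x)|\to0\quad a.s.\quad\mathrm{mod}\ \mu.$$

*b) Suppose that (10) holds for every $r\in(0,1)$. Then, with no further condition on $K$, for every null sequence of numbers $h_n\ge cn^{-\gamma}$*
$$m_{n,h_n}(x)\to m(x)\quad a.s.\quad\mathrm{mod}\ \mu.$$

*Remark 2.*

a) By (1), $\rho$-mixing implies (10) for every $r>0$. If $\alpha_n=O(n^{-\alpha})$ for some $\alpha>0$, then (10) holds for every $r\ge0$. Indeed,
$$\int_0^{\alpha_n}Q\le\alpha_nn^{\alpha/2}+\mathbf E\{|Y|1_{\{|Y|>n^{\alpha/2}\}}\},$$
and the moment condition applies. So part b) contains both parts of Theorem 3 of Walk (2010), where "nondecreasing" for $H$ is evidently a misprint.

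b) For $r=0$, (10) is the condition under which Rio (2017), Chapter 3, proves the ordinary strong law of large numbers without stationarity. For bounded $Y$ it reduces to $\sum\alpha_n/n<\infty$, compare Berbee (1987).

c) Part a) applies whenever $\rho_{n_0}<\cos(\pi\gamma d/2)$ for one $n_0$. This does not imply $\alpha$-mixing. For example, a Gaussian sequence with spectral density $|1-z|^{-2a}$, $0<a<1/2$, is not $\alpha$-mixing but has $\rho_1\le\sin\pi a$; see Kolmogorov and Rozanov (1960) and (17) below.

d) The supremum in part a) covers every bandwidth in the stated range that is selected from the data and from $x$. For independent data with a density, uniformity in the bandwidth was studied by Einmahl and Mason (2005) and, at a fixed point, by Dony and Einmahl (2009).

For a finite Borel measure $\nu$ on $\mathbb R^d$ write $\nu(f):=\int f\,d\nu$. For $x$ in the support of $\mu$ put $M\nu(x):=\sup_{h>0}\nu(S_{x,h})/\mu(S_{x,h})$. The three parts of the next lemma are taken from Mattila (1995), Theorem 2.19, from Greblicki, Krzyżak and Pawlak (1984), and from Devroye (1981), respectively.

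**Lemma 4.** *a) $\mu\{x;\ M\nu(x)>t\}\le C_d\,\nu(\mathbb R^d)/t$ for $t>0$, where $C_d$ depends only on $d$.*

*b) Under (9), $\mu(fK_{x,h})/\mu(K_{x,h})\to f(x)$ $(h\to0)$ mod $\mu$ for each $\mu$-integrable $f$.*

*c) $\liminf_{h\to0}\mu(S_{x,h})/h^d>0$ mod $\mu$.*

*Proof (of Theorem 2).* We may assume $K\le1$ and $\mathbf E|Y|>0$. Since $\int_0^aQ\ge a\mathbf E|Y|$ for $a\le1$, condition (10) implies $\sum\alpha_n(r)/n<\infty$ and thus $\alpha_n(r)\to0$.

Choose $\gamma d<\beta<b<1$ and set $\kappa:=(b-\beta)/2$. In case a) take $p=2$ and $b$ so close to $\gamma d$ that $r$, respectively $\rho_{n_0}^{\rm add}$, is less than $\cos(\pi b/2)$. In case b) take $p=32/(b\kappa)$ and $0<r<r_0(b,p)$. Fix $\varepsilon\in(0,1)$ and use the notation of Theorem 1, respectively Remark 1. Note that $L$ does not depend on $\varepsilon$.

Let $\tilde Y$ stand for $Y^+$, $Y^-$ or $1$, with copies $\tilde Y_i$ and regression function $\tilde m$. Put
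$$\Delta_{n,h}(x):=\frac{\big|\frac1n\sum_{i=1}^n\tilde Y_iK_{x,h}(X_i)-\mu(\tilde mK_{x,h})\big|}{\mu(K_{x,h})+n^{-\beta}}.$$
We shall prove that a.s. mod $\mu$
$$\sup_{h>0}\Delta_{n,h}(x)\to0\ \text{ in case a)},\qquad\Delta_{n,h_n}(x)\to0\ \text{ in case b)}. \tag{11}$$
This suffices. By (9) and Lemma 4c, $\mu(K_{x,h})\ge c(x)h^d$ for small $h$, with $c(x)>0$ mod $\mu$. Hence $n^{-\beta}/\mu(K_{x,h})\to0$ uniformly over the bandwidths in question. Then (11) and Lemma 4b show that the numerator and the denominator of $m_{n,h}(x)$, divided by $n\mu(K_{x,h})$, tend uniformly to $m(x)$ and $1$.

In the first step we remove the indices in $B_k$ and, following Walk (2010), the responses exceeding a small power of the sample size. Define
$$\nu_k:=\frac1N\sum_{i=1}^N\tilde Y_i\,1_{\{\tilde Y_i>N^\kappa\text{ or }i\in B_k\}}\,\delta_{X_i},\qquad\bar\nu_k:=\mathbf E\nu_k.$$
For any event $G$ we have $\mathbf E\{\tilde Y_i1_G\}\le(1+1/\mathbf E|Y|)\int_0^{P(G)}Q$. Thus, by (6) and the monotonicity of $Q$,
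$$\bar\nu_k(\mathbb R^d)+\frac{\mathbf E|B_k|}N\le\mathbf E\{\tilde Y1_{\{\tilde Y>N^\kappa\}}\}+\mathrm{const}\int_0^{\alpha_q(r)}Q,$$
where the last term is absent in the situation of Remark 1. The first term on the right is summable in $k$ by the moment condition. The second is summable by (10) and Cauchy condensation, since each power of $L$ occurs as $q$ for a bounded number of $k$. Lemma 4a, the Borel-Cantelli lemma for $P\otimes\mu$ and Fubini's theorem give
$$M\nu_k(x)+M\bar\nu_k(x)+|B_k|/N\to0\quad a.s.\quad\mathrm{mod}\ \mu. \tag{12}$$

In the second step we treat a single weight function. Let $c_3:=c_2/c_1$. Fix $x$ in the support of $\mu$ such that (12) holds and
$$A:=1+c_3M(\tilde m\mu)(x)<\infty.$$
These conditions hold mod $\mu$. Let $\mathscr W$ consist of the functions $K_{x,h}$, $h>0$, and their pointwise sequential limits. Each nonempty set $\{t;\ H(\|x-t\|/h)>s\}$ is a monotone limit of closed balls with center $x$. Integration over $s$, (9) and dominated convergence yield, whenever $M\nu(x)<\infty$,
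$$\nu(W)\le c_3M\nu(x)\,\mu(W),\qquad W\in\mathscr W. \tag{13}$$
For $W\in\mathscr W$ and $0\le n\le N$ apply (7) with
$$U_i:=N^{-\kappa}\tilde Y_i1_{\{\tilde Y_i\le N^\kappa\}}W(X_i)1_{\{i\le n\}},\qquad\tau:=N^{-\kappa}A\big(\mu(W)+N^{-\beta}\big).$$
Here $\tau\ge N^{\kappa-b}$, and $\mathbf EU_i\le\tau$ by (13). Multiply (7) by $N^{\kappa-1}$ and restore the truncated responses. These and the two sums over $B_k$ together contribute at most $\nu_k(W)+\bar\nu_k(W)$. By (13), on the event $\{\Theta\le\varepsilon\}$,
$$E(n,W):=\frac1N\Big|\sum_{i=1}^n\tilde Y_iW(X_i)-n\mu(\tilde mW)\Big|\le(2\varepsilon A+\zeta_k)\big(\mu(W)+N^{-\beta}\big), \tag{14}$$
where
$$\zeta_k:=CA|B_k|/N+c_3M\nu_k(x)+c_3M\bar\nu_k(x).$$
The variable $\zeta_k$ does not depend on $(n,W)$ and tends to $0$ a.s. For each pair $(n,W)$, (14) fails with probability at most $(C/\varepsilon)^pN^{-pb\kappa/16}$.

In the third step we settle case b). There the failure probability is $O(N^{-2})$. So a.s., for large $k$, (14) holds for all pairs $(n,K_{x,h_n})$ with $N/L<n\le N$. Hence $\limsup\Delta_{n,h_n}(x)\le2LA\varepsilon$ a.s., and (11) follows by letting $\varepsilon\to0$ along a sequence.

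In the fourth step we settle case a). We use the monotonicity argument of Etemadi (1981) in both $n$ and $h$. The functions $K_{x,h}$ are nondecreasing in $h$, and
$$\varphi(W):=\mu\big((1+\tilde m)W\big)+N^{-\beta}$$
takes values in $[N^{-\beta},2+\mathbf E\tilde Y]$. Thus $(0,\infty)$ splits into $O(k)$ intervals on which $\lfloor\log_{1+\varepsilon}\varphi(K_{x,h})\rfloor$ is constant. For each interval let $W^-$ and $W^+$ be the pointwise infimum and supremum of the corresponding $K_{x,h}$. They belong to $\mathscr W$ and satisfy $\varphi(W^+)\le(1+\varepsilon)\varphi(W^-)$.

For large $k$ choose also a grid in $\{0,\dots,N\}$ of bounded cardinality, containing $0$ and $N$, with gaps at most $\varepsilon N$. Since $\sum_kkN^{-b\kappa/8}<\infty$, a.s. for large $k$ inequality (14) holds for all grid points and all $W^\pm$.

Let $h>0$ and $N/L<n\le N$. Take neighboring grid points $n^-\le n\le n^+$ and the functions $W^-\le K_{x,h}\le W^+$. Then
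$$\sum_{i\le n^-}\tilde Y_iW^-(X_i)\le\sum_{i\le n}\tilde Y_iK_{x,h}(X_i)\le\sum_{i\le n^+}\tilde Y_iW^+(X_i),$$
and the expectations of the outer sums differ by at most $2\varepsilon N\varphi(W^-)$. Therefore
$$E(n,K_{x,h})\le\max_\pm E(n^\pm,W^\pm)+2\varepsilon\varphi(W^-)\le(6\varepsilon A+2\zeta_k)\,\varphi(K_{x,h}).$$
By (13), $\varphi(K_{x,h})\le A(\mu(K_{x,h})+n^{-\beta})$. Hence $\limsup_n\sup_h\Delta_{n,h}(x)\le6LA^2\varepsilon$ a.s., and (11) follows as before. □

## 4 Sharpness of the conditions

The first counterexample is built from a Poisson system of null recurrent renewal processes. Null recurrent chains are a known source of long memory, see Rosiński and Samorodnitsky (1996). Lebesgue measure is denoted by $\lambda$, and $(a)_j:=a(a+1)\cdots(a+j-1)$.

**Theorem 3.** *Let $K=1_{S_{0,1}}$ and $h_n=cn^{-\gamma}$ with $c>0$ and $\beta:=\gamma d\in(0,1)$. For each of the conditions*

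*a) $\rho_1^{\rm add}\le\cos(\pi\beta/2)$,*

*b) $\rho_1\le\bar\rho(\beta):=\Gamma(1-\beta/2)^2/\Gamma(1-\beta)$,*

*there is a strictly stationary sequence $((X_n,Y_n))$ satisfying it, with $X$ uniform on $[0,1]^d$, $Y\in\{0,1\}$ and $m\equiv1/e$, such that*
$$\inf_nP\{m_{n,h_n}(x)=0\}>0\quad\text{for all }x\in[0,1]^d.$$

*Remark 3.* For $\rho_n^{\rm add}$ the bound in Theorem 2a is thus exact, including the strictness of the inequality. For $\rho_n$ the critical value lies between $\cos(\pi\beta/2)$ and $\bar\rho(\beta)$. We have not determined it exactly. The reflection and duplication formulas and the log-convexity of $\Gamma$ give $\bar\rho(\beta)<1$ and
$$\frac{\bar\rho(\beta)}{\cos(\pi\beta/2)}=\frac{2^\beta}{\sqrt\pi}\,\Gamma\Big(1-\frac\beta2\Big)\Gamma\Big(\frac{1+\beta}2\Big)\le2^\beta<2.$$
In particular, no positive bound on $\rho_1$ suffices for the whole range $0<\gamma d<1$. For $d=1$ and $h_n=cn^{-1/5}$, the condition $\rho_{n_0}\le0.95$ at one lag is sufficient in Theorem 2a, whereas $\rho_1\le0.99$ is not.

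Part a) of the next lemma is due to Kaluza (1928), and part b) is Theorem 1.1 of Last and Penrose (2011).

**Lemma 5.** *a) Let $u_0=1$ and $0<u_j\le1$, with $u_{j+1}/u_j$ nondecreasing and $\sum u_j=\infty$. Then $(u_j)$ is the renewal sequence of a probability distribution on $\mathbb N$.*

*b) Let $F,G$ be square integrable functions of a Poisson process $\Pi$ with $\sigma$-finite intensity measure $\Lambda^*$. Set $D_yF(\Pi):=F(\Pi+\delta_y)-F(\Pi)$ and $T_lF(y_1,\dots,y_l):=\mathbf ED_{y_1}\cdots D_{y_l}F(\Pi)$. Then*
$$\mathbf{Cov}(F,G)=\sum_{l=1}^\infty\frac1{l!}\int T_lF\;T_lG\;d(\Lambda^*)^{\otimes l}.$$

*Proof (of Theorem 3).* Let $(f_j)_{j\ge1}$ be a probability distribution with tails $\bar f_j:=\sum_{i>j}f_i$, whose renewal sequence satisfies
$$u_j\ \text{nonincreasing},\qquad\inf_{j\ge1}j^\beta u_j>0. \tag{15}$$
Define a $\sigma$-finite measure $\Lambda$ on the subsets $\omega$ of $\mathbb N$ as follows. The first point is $j+1$ with weight $\bar f_j$, $j\ge0$, and the later increments are independent with distribution $(f_j)$. Because $\bar f_j=\bar f_{j+1}+\bar f_0f_{j+1}$, this measure is invariant under $\omega\mapsto(\omega-1)\cap\mathbb N$. Hence $\Lambda\{t\in\omega\}=1$ and $\Lambda\{s,t\in\omega\}=u_{|t-s|}$.

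Let $\Pi$ be a Poisson process of pairs $(\omega,v)$, $v\in[0,1]^d$, with intensity measure $\Lambda\otimes\lambda$. The labels $v$ of the pairs with $t\in\omega$ form a Poisson process $\Pi_t$ of unit intensity on the cube. If $\Pi_t$ consists of exactly one point $v$, set $(X_t,Y_t):=(v,1)$. Otherwise set $(X_t,Y_t):=(X_t',0)$, where the $X_t'$ are uniform on the cube and independent of each other and of $\Pi$. The sequence is stationary, $X_t$ is uniform and independent of $Y_t$, and $m\equiv1/e$.

From $1=\Lambda\{n\in\omega\}=\sum_{j<n}\bar f_ju_{n-1-j}$ and (15) we get
$$\Lambda\{\omega\cap[1,n]\ne\emptyset\}=\sum_{j<n}\bar f_j\le1/u_n=O(n^\beta).$$
So the number of pairs with $\omega\cap[1,n]\ne\emptyset$ and $v\in S_{x,h_n}$ is Poisson with bounded mean. If it is zero, then $m_{n,h_n}(x)=0$. This proves the inconsistency.

It remains to choose $(f_j)$ and to bound the correlations across a cut between $k$ and $k+1$. Given $\Pi$, past and future are independent. Conditioning on $\Pi$ therefore preserves their covariance. It also preserves additivity and does not increase variances. So it suffices to consider functions of the $\Pi_t$.

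a) Put $a:=(1-\beta)/2$ and $r:=\sin\pi a=\cos(\pi\beta/2)$. The sequence $u_j:=(a)_j/(1-a)_j$ satisfies (15) and the hypotheses of Lemma 5a. It is the sequence of Fourier coefficients of $w(z)=c_a|1-z|^{-2a}$ with a constant $c_a>0$, see Hosking (1981). As in Helson and Szegő (1960), compare $w$ with the function $\Phi(z):=c_a\cos(\pi a)(1-z)^{-2a}$ of the Hardy space $H^1$. On the circle $\Phi=w\cos(\pi a)e^{i\vartheta}$ with $|\vartheta|\le\pi a$, so
$$|w-\Phi|^2=w^2\big(1-2\cos\pi a\cos\vartheta+\cos^2\pi a\big)\le r^2w^2. \tag{16}$$
For polynomials $g_1,g_2$ we have $\int zg_1g_2\Phi=0$, and (16) gives
$$\Big|\int zg_1g_2w\Big|\le r\Big(\int|g_1|^2w\int|g_2|^2w\Big)^{1/2}. \tag{17}$$
Let $G^{(l)}$ be the matrix with entries $ru_{|t-s|}^l$ if $s$ and $t$ lie on the same side of the cut, and $u^l_{|t-s|}$ otherwise. Taking $g_1=\sum_{s\le k}c_sz^{k-s}$ and $g_2=\sum_{t>k}c_tz^{t-k-1}$ in (17) shows that $G^{(1)}$ is positive semidefinite. The matrix $(u_{|t-s|})$ is positive semidefinite too, so by the Schur product theorem every $G^{(l)}$ is.

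If $F_t$ is a square integrable function of $\Pi_t$, then $T_lF_t$ has the form $\psi_{t,l}(v_1,\dots,v_l)\prod_i1_{\{t\in\omega_i\}}$. Lemma 5b yields
$$\mathbf{Cov}(F_s,F_t)=\sum_{l\ge1}\frac{u_{|t-s|}^l}{l!}\int\psi_{s,l}\,\psi_{t,l}\,d\lambda^{\otimes l}.$$
Hence $r\mathbf{Var}\,U+r\mathbf{Var}\,V+2\mathbf{Cov}(U,V)\ge0$ for finite sums $U=\sum_{s\le k}F_s$ and $V=\sum_{t>k}F_t$. Replacing $V$ by its real multiples gives $|corr(U,V)|\le r$.

b) Take $\bar f_j:=(\beta)_j/j!$. Then $f_{j+1}=(1-\beta)(\beta)_j/(j+1)!$. Generating functions give $u_j=(1-\beta)_j/j!$, so (15) holds. With $w_j:=(1-\beta/2)_j/j!$, Gauss's formula for ${}_2F_1(i+\beta,1-\beta/2;i+2;1)$ and the log-convexity of $\Gamma$ yield
$$\sum_{j\ge0}f_{i+j+1}w_j=\bar\rho(\beta)\,\bar f_iw_i\,\frac{\Gamma(i+1)^2}{\Gamma(i+1+\beta/2)\Gamma(i+1-\beta/2)}\le\bar\rho(\beta)\,\bar f_iw_i.$$
By the Cauchy-Schwarz inequality with the weights $w_j/w_i$ and $w_i/w_j$ (Schur's test),
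$$\Big|\sum_{i,j\ge0}f_{i+j+1}a_ib_j\Big|\le\bar\rho(\beta)\Big(\sum_i\bar f_ia_i^2\sum_j\bar f_jb_j^2\Big)^{1/2}. \tag{18}$$

Let $\mathscr H_-$ and $\mathscr H_+$ be the subspaces of $L_2(\Lambda\otimes\lambda)$ formed by the functions of $(\omega\cap[1,k],v)$ and of $(\omega\cap(k,\infty),v)$. Functions in $\mathscr H_-$ vanish where $\omega\cap[1,k]=\emptyset$, because this set has infinite $\Lambda$-measure. Let $k-i$ be the last point of $\omega$ before the cut and $k+1+j$ the first point after it. Under $\Lambda$ the pair $(i,j)$, $i<k$, has weight $f_{i+j+1}$, while $i$ alone has weight $\bar f_i$ and $j$ alone has weight $\bar f_j$. Given $(i,j)$, the two parts of $\omega$ are independent, with distributions depending only on $i$ and only on $j$, respectively. Apply (18), for fixed $v$, to the conditional means of $\psi_\pm\in\mathscr H_\pm$ and integrate over $v$. This gives
$$|\langle\psi_-,\psi_+\rangle|\le\bar\rho(\beta)\|\psi_-\|\,\|\psi_+\|.$$
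Thus the product of the orthogonal projections onto $\mathscr H_-$ and $\mathscr H_+$ has norm at most $\bar\rho(\beta)$, and its $l$-th tensor power has norm at most $\bar\rho(\beta)^l\le\bar\rho(\beta)$.

If $F$ is a square integrable function of $(\Pi_t)_{t\le k}$ and $G$ one of $(\Pi_t)_{t>k}$, then $T_lF\in\mathscr H_-^{\otimes l}$ and $T_lG\in\mathscr H_+^{\otimes l}$. Lemma 5b and the Cauchy-Schwarz inequality give $|corr(F,G)|\le\bar\rho(\beta)$. □

The last theorem shows that the moment condition in Theorem 2a and condition (10) are needed for each individual nonconstant nonnegative response. Part a) concerns the uniform assertion only. It makes no claim about a single bandwidth sequence.

**Theorem 4.** *Let $Y\ge0$ be integrable and not a.s. constant.*

*a) Assume $\mathbf E\{Y\log_+Y\}=\infty$. Let $X$ be uniform on $[0,1]^d$ and independent of $Y$, let the $(X_n,Y_n)$ be independent, and let $K=1_{S_{0,1}}$ and $0<\gamma'<\gamma<1/d$. Then*
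$$\limsup_{n\to\infty}\ \sup_{n^{-\gamma}\le h\le n^{-\gamma'}}m_{n,h}(x)=\infty\quad a.s.\quad\mathrm{mod}\ \mu.$$

*b) Assume $\mathbf E\{Y\log_+Y\}<\infty$. Let $1\ge a_n\downarrow0$ and $\sum n^{-1}\int_0^{a_n}Q=\infty$. Then there is a sequence $(Y_n)$ of copies of $Y$ with $\alpha_n\le a_n$ whose arithmetic means a.s. do not converge to $\mathbf EY$. For $X_n\equiv0$ the conclusions of Theorem 2 therefore fail.*

*Proof.* a) Fix $t>0$ and an interior point $x$ of the cube, and write $v_d:=\lambda(S_{0,1})$. Put $\hat h_n:=(Y_n/(tn))^{1/d}$. The events
$$G_n:=\{n^{-\gamma}\le\hat h_n\le n^{-\gamma'},\ \|X_n-x\|\le\hat h_n\}$$
are independent, and for large $n$
$$P(G_n)=\frac{v_d}{tn}\,\mathbf E\big\{Y1_{\{tn^{1-\gamma d}\le Y\le tn^{1-\gamma'd}\}}\big\}.$$
For large $y$, the sum of $1/n$ over the $n$ with $tn^{1-\gamma d}\le y\le tn^{1-\gamma'd}$ exceeds a positive multiple of $\log y$. Hence $\sum P(G_n)=\infty$, and a.s. infinitely many $G_n$ occur. By (11), applied to the constant response $1$, the denominator of $m_{n,h}(x)$ is eventually at most $2nv_dh^d$ throughout the range, a.s. mod $\mu$. So $m_{n,\hat h_n}(x)\ge t/(2v_d)$ infinitely often. Now let $t\to\infty$.

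b) After rescaling $Y$, there are $u_0\in(0,1)$ and $\delta>0$ with $Q(u)\ge1$ and $Q(u)-\mathbf EY\ge\delta Q(u)$ for $u\le u_0$. For $k\ge0$ put $s_k:=\min\{u_0,a_{2^k}/2\}$. By condensation, $\sum_k\int_0^{s_k}Q=\infty$. For $0<u<s_k$ let $\ell_k(u)$ be the smallest $\ell\in\{1,2,4,\dots,2^k\}$ with $\ell Q(u)\ge2^k$. For $u\ge s_k$ let $\ell_k(u):=1$.

To each dyadic subinterval $I$ of $J_k:=\{2^k,\dots,2^{k+1}-1\}$ attach a Poisson process of unit intensity on $\{u>0;\ \ell_k(u)=|I|\}$. All these processes, for all $k$, are independent. For $i\in J_k$ the processes with $I\ni i$ together form a Poisson process of unit intensity on $(0,\infty)$. Let $E_i$ be its first point. Then $Y_i:=Q(1-e^{-E_i})$ is a copy of $Y$.

Consider $(Y_i)_{i\le j}$ and $(Y_i)_{i\ge j+n}$. They share only the processes whose interval contains both $j$ and $j+n$. Such intervals have $|I|>1$ and lie in one $J_k$ with $2^k>n$. So the event $D$ that one of the shared processes has a point satisfies $P(D)\le a_n/2$. Given $D^c$, the two families are independent. Decomposing covariances by conditioning on $1_D$ gives $\alpha_n\le a_n$.

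The number of points $u<s_k$ in the processes attached to $J_k$ is Poisson with mean
$$\int_0^{s_k}\frac{2^k}{\ell_k(u)}\,du\ge\frac12\int_0^{s_k}\min\{Q,2^k\}\ge\frac12\int_0^{s_k}Q-\frac12\mathbf E(Y-2^k)^+.$$
These means have an infinite sum, because $\sum_k\mathbf E(Y-2^k)^+<\infty$. So a.s., for infinitely many $k$, some $I\subset J_k$ carries a point $u<s_k$. Then $Y_i\ge Q(u)$ for all $i\in I$, and
$$\sum_{i\in I}(Y_i-\mathbf EY)\ge\delta|I|Q(u)\ge\delta2^k.$$
This is incompatible with $\sum_{i\le n}(Y_i-\mathbf EY)=o(n)$. □
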